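# The Equioscillation Characterization of Bernstein and Erdős for Nonsmooth and Singular Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi obtained the characterizations of Bernstein and Erdős for the minimax problem of $n+1$ smooth functions on an $n$-dimensional simplex, assuming that their differences blow up at the boundary and that $n+1$ Jacobians vanish nowhere. We prove these characterizations for continuous functions whose maximum has compact sublevel sets. Local intertwining is required only where all the functions exceed a fixed level below the minimax value, and local descent of the maximum is required elsewhere. For nonnegative continuous functions we find necessary and sufficient conditions for the characterizations to hold after arbitrary constants are added. The results apply to Lebesgue function type sums for which Shi's hypotheses fail. In particular, for $n\ge2$ the extremal problem of Erdős and Turán on Hermite interpolation has a unique solution, characterized by equioscillation, and its value is $\frac2{\pi n}(\log n-\frac12\log\log n+O(1))$.

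## 1. INTRODUCTION

The conjectures of Bernstein [1] and Erdős [3] on optimal Lagrange interpolation were proved by Kilgore [12] and by de Boor and Pinkus [2]. Shi [16] gave them an abstract form. Let $-\infty<a<b<\infty$, $n\ge1$, and
$$X:=\{\mathbf x=(x_1,\dots,x_n):\ x_0:=a<x_1<\dots<x_n<x_{n+1}:=b\}.$$
For real functions $f_1,\dots,f_{n+1}$ with a common domain put
$$f:=\max_i f_i,\qquad g:=\min_i f_i,\qquad \mu:=\inf f,$$
$$F:=(f_{i+1}-f_i)_{i=1}^n,\qquad F_k:=(f_i)_{i\ne k}\quad(1\le k\le n+1).$$
Let $D_k$ be the Jacobian determinant of $F_k$ and $\|\cdot\|$ the maximum norm. Shi assumes that the $f_i$ are nonnegative and continuously differentiable on $X$, and that
$$\|F(\mathbf x)\|\to\infty\quad\text{as}\quad\min_{0\le j\le n}(x_{j+1}-x_j)\to0,\tag{1.1}$$
$$D_k(\mathbf x)\ne0,\qquad \mathbf x\in X,\quad k=1,\dots,n+1.\tag{1.2}$$
His Theorem 1 states that $f$ then has a unique minimum point, that this point is characterized by equioscillation, and that $g<\mu<f$ elsewhere. It also gives $\max_i[f_i(\mathbf x)-f_i(\mathbf w)]\ge\gamma(\mathbf w)\|\mathbf x-\mathbf w\|$ with $\gamma(\mathbf w)>0$.

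Later results outside these hypotheses concern particular families. Farkas, Nagy, and Révész [6–8] treated sums of translates of concave kernels. Szokol [18] showed that (1.2) fails for interpolation with the exponential and Hermite weights. The conjectures for these two weights were then proved by Révész and Szokol [14] and by Nagy, Révész, and Szokol [13], through a special analysis of the set where an interval maximum stays at its lowest possible value.

This paper has three aims. The first is a general theorem which needs neither smoothness nor (1.1), and which allows the Jacobians to vanish on open sets. The second is to find necessary and sufficient conditions. The third is to solve some interpolation problems in which (1.1) or (1.2) is false.

Let $S\subset\mathbb R^n$ be a nonempty convex set and let the $f_i$ be continuous on $S$. Write $\mathbf u\preceq\mathbf v$ if $f_i(\mathbf u)\le f_i(\mathbf v)$ for all $i$. We use two local notions.

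* An interior point of $S$ is an *intertwining point* if it has a neighborhood in which $\mathbf u\preceq\mathbf v$ implies $\mathbf u=\mathbf v$.
* A point of $S$ is a *descent point* if it has a neighborhood $U$ in $S$ with a continuous map $H:U\times[0,1]\to S$ such that $H(\mathbf u,0)=\mathbf u$ and $f(H(\mathbf u,\tau))<f(\mathbf u)$ for all $\mathbf u\in U$, $\tau>0$.

The main result is the following.

**THEOREM 1.** *Let the $f_i$ be continuous on the convex set $S$, and let the sets $\{f\le r\}$, $r\in\mathbb R$, be compact. Assume that for some $\beta<\mu$ every point with $g>\beta$ is an intertwining point and every point with $g\le\beta$ is a descent point. Then*

(a) *$f$ has exactly one local minimum point $\mathbf y$, and $f(\mathbf y)=\mu$;*

(b) *$f_1(\mathbf x)=\dots=f_{n+1}(\mathbf x)$ if and only if $\mathbf x=\mathbf y$;*

(c) *$g(\mathbf x)<\mu<f(\mathbf x)$ for every $\mathbf x\in S\setminus\{\mathbf y\}$;*

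(d) *if $S$ is bounded and $f_i(\mathbf x)-f_i(\mathbf y)=O(\|\mathbf x-\mathbf y\|)$ as $\mathbf x\to\mathbf y$ for all $i$, then there exists $\gamma>0$ with*
$$g(\mathbf x)+\gamma\|\mathbf x-\mathbf y\|\le\mu\le f(\mathbf x)-\gamma\|\mathbf x-\mathbf y\|,\qquad\mathbf x\in S,\tag{1.3}$$
*if and only if*
$$\liminf_{\mathbf x\to\mathbf y}\frac{\|F_k(\mathbf x)-F_k(\mathbf y)\|}{\|\mathbf x-\mathbf y\|}>0,\qquad k=1,\dots,n+1.\tag{1.4}$$

For functions differentiable at $\mathbf y$, (1.4) means that all $D_k(\mathbf y)\neq0$. The left inequality in (1.3) is a strong form of the Erdős property and does not appear in [16]. On the set $\{g\le\beta\}$ only the largest $f_i$ matter. The others may be locally constant, which is the kind of degeneracy met in [13, 14].

The second theorem is an analogue of Haar's theorem, in which uniqueness for all data is equivalent to a condition on the system.

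**THEOREM 2.** *For nonnegative continuous functions $f_i$ on $X$ the following are equivalent:*

(a) *$f(\mathbf x)\to\infty$ as $\min_j(x_{j+1}-x_j)\to0$, and every $F_k$ is locally one-to-one;*

(b) *for all real $\rho_1,\dots,\rho_{n+1}$, Statements* (a)–(c) *of Theorem 1 hold for the functions $f_i+\rho_i$;*

(c) *$F$ is a homeomorphism of $X$ onto $\mathbb R^n$, and $\mathbf u\preceq\mathbf v$ implies $\mathbf u=\mathbf v$.*

*If these conditions hold and the $f_i$ are differentiable at $\mathbf w$, then there exists $\gamma>0$ with*
$$\max_i[f_i(\mathbf x)-f_i(\mathbf w)]\ge\gamma\|\mathbf x-\mathbf w\|,\qquad \min_i[f_i(\mathbf x)-f_i(\mathbf w)]\le-\gamma\|\mathbf x-\mathbf w\|\tag{1.5}$$
*for all $\mathbf x$ if and only if $D_k(\mathbf w)\ne0$ for all $k$.*

Shi's hypotheses imply (a) by the inverse function theorem. Thus Theorem 2 contains both theorems of [16].

For the applications, let the nodes be $x_k$, $k\in K$. Fix $0\le\sigma\le1$ and positive numbers $c_k,\nu_k$ with $\nu_k\ge\sigma$. We consider two cases:

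(I) $K=\{0,\dots,n+1\}$ and $S=X$;

(II) $K=\{1,\dots,n\}$, $n\ge2$, $S=\{a\le x_1<\dots<x_n\le b\}$, and $\nu_k>\sigma$ for at least one $k$.

With the convention $0^0=1$, put
$$\Lambda(\mathbf x,t):=\sum_{k\in K}c_k|t-x_k|^{\nu_k-\sigma}\prod_{j\in K\setminus\{k\}}\left|\frac{t-x_j}{x_k-x_j}\right|^{\nu_j},\qquad f_i(\mathbf x):=\max_{x_{i-1}\le t\le x_i}\Lambda(\mathbf x,t).\tag{1.6}$$
At the node $x_k$ the function $\Lambda$ equals $c_k$ if $\nu_k=\sigma$, and $0$ otherwise. Let $\beta$ be the largest of these values.

**THEOREM 3.** *In Cases* (I) *and* (II)*, assume that $\mu>\beta$. Then the functions* (1.6) *satisfy Statements* (a)–(c) *of Theorem 1. Moreover, for every $\mathbf w$ with $g(\mathbf w)>\beta$, in particular for $\mathbf w=\mathbf y$, there exists $\gamma>0$ such that* (1.5) *holds on $S$.*

*The assumption $\mu>\beta$ is satisfied if $\sigma<1$, if $\beta=0$, or if the value $\beta$ is taken at a node other than the first and the last.*

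Let $\ell_k$ be the fundamental polynomials of Lagrange interpolation. Case (I) includes $\sum|\ell_k|^p$ for $0<p\le1$, where $p=1$ is the theorem of [2, 12]. For $\sigma=1$, integers $\nu_k$, and $c_k=1/(\nu_k-1)!$, the function $\Lambda$ is the sum of the moduli of the Hermite fundamental polynomials belonging to the highest derivative at each node. Condition (1.1) always fails in Case (II). Condition (1.2) fails on an open set when a simple node is next to a multiple one (see Section 3.3). Lebesgue function type sums are also the subject of [15]. I have not been able to consult that paper, and it may contain some smooth instances of Theorem 3.

Case (II) with $\nu_k=2$ and $\sigma=c_k=1$ is the extremal problem of Erdős and Turán [5]:
$$\mu_n:=\min_{-1\le x_1<\dots<x_n\le1}\ \max_{|t|\le1}\sum_{k=1}^n|t-x_k|\,\ell_k(t)^2 .$$
Here $\beta=0$, so Theorem 3 applies. Erdős and Turán proved that $\mu_n\ge\frac2{\pi n}(\log n-C\log\log n)$. In their companion estimate for Lagrange interpolation the term $\log\log n$ was removed by Erdős [4]. The next result shows that here it cannot be removed, and determines its coefficient.

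**THEOREM 4.** *As $n\to\infty$,*
$$\mu_n=\frac2{\pi n}\Big(\log n-\frac12\log\log n+O(1)\Big).$$

In place of the Lagrange multipliers of [16] we use a mountain pass argument. Descent points and Lemma 2 are in the spirit of the critical point theory for continuous functions in [10, 11]. Local non-majorization properties were studied in [6], and the word "intertwining" is taken from [8]. The vector field in Lemma 6 is the one familiar from the variational methods of Löwner and Schiffer. Our topological tool is Brouwer's invariance of domain.

**THEOREM A** [9, Theorem 2B.3]. *A continuous one-to-one map of an open subset of $\mathbb R^n$ into $\mathbb R^n$ is a homeomorphism onto an open set.*

Section 2 contains the lemmas, and Section 3 the proofs of the theorems.

## 2. AUXILIARY LEMMAS

**LEMMA 1.** *Let $\mathbf x$ be an intertwining point. If $F(\mathbf x)=0$, then $\mathbf x$ is a strict local minimum point of $f$. Otherwise $\mathbf x$ is a descent point, and every neighborhood of $\mathbf x$ contains a point at which $f$ is smaller and $g$ is larger.*

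*Proof.* The first assertion is immediate from the definition. Let $F(\mathbf x)\ne0$, and let $U$ be an open neighborhood as in the definition. If $F(\mathbf u)=F(\mathbf v)$, then $\mathbf u\preceq\mathbf v$ or $\mathbf v\preceq\mathbf u$. So $F$ is one-to-one on $U$. By Theorem A, for small $\varepsilon>0$ and $\mathbf u$ near $\mathbf x$ we may define the continuous map
$$H(\mathbf u,\tau):=(F|_U)^{-1}\big((1-\varepsilon\tau)F(\mathbf u)\big).$$
Let $\tau>0$ and $\mathbf v=H(\mathbf u,\tau)$. Then $\mathbf v\ne\mathbf u$, and
$$f_i(\mathbf v)=(1-\varepsilon\tau)f_i(\mathbf u)+C$$
with $C$ independent of $i$. Hence the smallest of the numbers $f_i(\mathbf v)-f_i(\mathbf u)$ is $f(\mathbf v)-f(\mathbf u)$, and the largest is $g(\mathbf v)-g(\mathbf u)$. By intertwining, the former is negative and the latter is positive. ∎

**LEMMA 2.** *Let the sets $\{f\le r\}$ be compact, and let every point of $S$ be a descent point or a strict local minimum point. Then $f$ has exactly one local minimum point.*

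*Proof.* A global minimum exists. Suppose that $\mathbf p\ne\mathbf q$ are local minimum points. They are not descent points, so both are strict. Let $r_0$ be the infimum of those $r$ for which $\mathbf p$ and $\mathbf q$ lie in one component of $\{f\le r\}$. It is finite because $S$ is convex.

For $r>r_0$ these components are nested, compact, and connected. Their intersection $E$ is therefore connected, contains $\mathbf p$ and $\mathbf q$, and lies in $\{f\le r_0\}$. Since $E$ has no isolated points, no point of $E$ with $f=r_0$ is a strict local minimum point. In particular, $\mathbf p$ and $\mathbf q$ belong to $W:=\{f<r_0\}$. The components of $W$ are open in $S$ and path connected.

We claim that each $\mathbf x\in E$ lies in $\overline W$ and has an open neighborhood $N_{\mathbf x}$ in $S$ which meets only one component $W_{\mathbf x}$ of $W$. This is clear if $\mathbf x\in W$. Otherwise $\mathbf x$ is a descent point, and $H(\mathbf x,\tau)\in W$ for $\tau>0$, so $\mathbf x\in\overline W$. Let $W_{\mathbf x}$ be the component containing $H(\mathbf x,1)$, and choose $N_{\mathbf x}\subset U$ with $H(N_{\mathbf x},1)\subset W_{\mathbf x}$. For $\mathbf u\in N_{\mathbf x}\cap W$ the path $H(\mathbf u,\cdot)$ stays in $W$, so $\mathbf u\in W_{\mathbf x}$. This proves the claim.

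If $\mathbf x'\in E\cap N_{\mathbf x}$, then $N_{\mathbf x}\cap N_{\mathbf x'}$ meets $W$, whence $W_{\mathbf x'}=W_{\mathbf x}$. Thus $W_{\mathbf x}$ is constant on $E$, and $\mathbf p,\mathbf q$ are joined by a path in $W$. The maximum of $f$ on this path is less than $r_0$, a contradiction. ∎

**LEMMA 3.** *Let $S=X$. If every $F_k$ is locally one-to-one and $f$ attains its infimum, then every point is an intertwining point.*

*Proof.* By Theorem A, each point has a neighborhood $U$ on which all $F_k$ are one-to-one and which $F_{n+1}$ maps homeomorphically onto an open box $Q$. Write $f_{n+1}=\psi\circ F_{n+1}$ on $U$, with $\psi$ continuous on $Q$. Let $\mathbf e_k$ be the $k$th unit vector. Since $F_k$ is one-to-one,
$$\psi(\xi+\tau\mathbf e_k)-\psi(\xi)\neq0\qquad(\tau>0;\ \xi,\ \xi+\tau\mathbf e_k\in Q).$$
These pairs $(\xi,\tau)$ form a convex set, so the difference has a constant sign $\varepsilon_k$. The signs agree for overlapping neighborhoods, and hence are constant on $X$.

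Suppose that $\varepsilon_k=1$, and let $\xi$ correspond to a minimum point of $f$. A small decrease of $\xi_k$ lowers $\psi$. If we then decrease all coordinates by a sufficiently small amount, all $n+1$ functions have been lowered, which is impossible.

So $\psi$ is strictly decreasing in each variable. If $\mathbf u\preceq\mathbf v$ were distinct points of $U$, this would give $f_{n+1}(\mathbf u)>f_{n+1}(\mathbf v)$, a contradiction. ∎

**LEMMA 4.** (a) *Let the $f_i$ be $C^1$ near an interior point $\mathbf x$, and let $\max_i\nabla f_i(\mathbf x)\mathbf h>0$ for all $\mathbf h\ne0$. Then $\mathbf x$ is an intertwining point and all $D_k(\mathbf x)\ne0$.*

(b) *Let $\mathbf x,\mathbf x+\mathbf h\in S$. Suppose that each $f_i$ with $f_i(\mathbf x)=f(\mathbf x)$ has a $C^1$ extension near $\mathbf x$ with $\nabla f_i(\mathbf x)\mathbf h<0$. Then $\mathbf x$ is a descent point.*

*Proof.* (a) By compactness, $\max_i\nabla f_i(\mathbf x)\mathbf h\ge\kappa\|\mathbf h\|$ for some $\kappa>0$. Also
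$$f_i(\mathbf u)-f_i(\mathbf v)=\nabla f_i(\mathbf x)(\mathbf u-\mathbf v)+o(\|\mathbf u-\mathbf v\|)\qquad(\mathbf u,\mathbf v\to\mathbf x).$$
This gives intertwining. If $\mathbf h\ne0$ were in the kernel of $F_k'(\mathbf x)$, then $\mathbf h$ or $-\mathbf h$ would violate the hypothesis.

(b) Take $H(\mathbf u,\tau)=\mathbf u+\varepsilon\tau(\mathbf x+\mathbf h-\mathbf u)$ with $\varepsilon$ small. Near $\mathbf x$, the function $f$ is the maximum of the indicated $f_i$, and each of them strictly decreases along these segments. ∎

The remaining lemmas concern (1.6). Sums and products over nodes run through $K$, and we write $\Lambda(t)$ for $\Lambda(\mathbf x,t)$. Put
$$\Omega(t):=\prod_k|t-x_k|^{\nu_k},\qquad m_k:=c_k\prod_{j\ne k}|x_k-x_j|^{-\nu_j}.$$
If $t$ is not a node, the $k$th term of $\Lambda$ is $T_k(t)=\Omega(t)m_k|t-x_k|^{-\sigma}$. We set $p_k(t):=T_k(t)/\Lambda(t)$, so that $p_k>0$ and $\sum p_k=1$. With $u_k:=1/(t-x_k)$,
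$$(\log\Lambda)'(t)=\sum_k\nu_ku_k-\sigma\sum_kp_k(t)u_k.\tag{2.1}$$

**LEMMA 5.** (a) *The $f_i$ are continuous on $S$, and the sets $\{f\le r\}$ are compact.*

(b) *$(\log\Lambda)''(t)<0$ whenever $t$ is not a node.*

(c) *If $f_i(\mathbf x)>\beta$, the maximum in* (1.6) *is attained at a unique point $t_i$, which is not a node. In Case* (II)*, $t_1=a$ and $t_{n+1}=b$; for all other intervals $\Lambda'(t_i)=0$. The function $f_i$ has a $C^1$ extension near $\mathbf x$, with gradient $\nabla_{\mathbf x}\Lambda(\mathbf x,t_i)$.*

(d) *A node $x_j$ is a strict local minimum point of $\Lambda$ unless $\nu_j=\sigma=1$. In that case*
$$\Lambda'(x_j\pm)=\frac{c_j}{m_j}(m_jA_j\pm B_j),\qquad A_j:=\sum_{k\ne j}\frac{\nu_k}{x_j-x_k},\quad B_j:=\sum_{k\ne j}\frac{m_k}{|x_j-x_k|}.\tag{2.2}$$
*In particular, no node is a two-sided local maximum point.*

*Proof.* (a) The function $\Lambda$ is jointly continuous, which gives the continuity of the $f_i$. The midpoint $t$ of a longest interval $[x_{i-1},x_i]$ has distance at least $(b-a)/(2n+2)$ from every node. Thus
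$$f(\mathbf x)\ge T_k(t)\ge C|x_{k+1}-x_k|^{-\nu_{k+1}}\qquad(k,k+1\in K),$$
with $C>0$ independent of $\mathbf x$. Since $S$ consists of the points of $\overline X$ with distinct nodes, (a) follows.

(b) Differentiating (2.1) gives
$$(\log\Lambda)''=-\sum_k(\nu_k-\sigma)u_k^2-\sigma\sum_{j<k}\big[p_ku_j^2+p_ju_k^2-\sigma p_jp_k(u_j-u_k)^2\big].$$
We have
$$(p_j+p_k)(p_ku_j^2+p_ju_k^2)-p_jp_k(u_j-u_k)^2=(p_ku_j+p_ju_k)^2\ge0.$$
Since $\sigma\le1$, each bracket is nonnegative, and it is positive if there are at least three nodes. Now either some $\nu_k>\sigma$, or we are in Case (I) with $\sigma>0$ and $n+2\ge3$ nodes. In both situations (b) follows.

(c) Since $\Lambda\le\beta$ at the nodes, a maximum point is not a node. Between two nodes, apply (b) and the implicit function theorem. In Case (II), every term of $\Lambda$ is strictly decreasing on $(-\infty,x_1]$ and strictly increasing on $[x_n,\infty)$. Hence $f_1=\Lambda(a)$ and $f_{n+1}=\Lambda(b)$.

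(d) If $\nu_j>\sigma$, then $x_j$ is an isolated zero of $\Lambda$. If $\nu_j=\sigma$, the $j$th term is smooth near $x_j$, with value $c_j$ and derivative $c_jA_j$ there. The other terms add up to
$$|t-x_j|^\sigma\Big(\frac{c_j}{m_j}\sum_{k\neq j}m_k|x_j-x_k|^{-\sigma}+o(1)\Big).$$
This gives a strict local minimum for $\sigma<1$, and (2.2) for $\sigma=1$. ∎

Let $s$ not be a node. For a function $V$, denote by $\delta_V$ the derivative of $\log\Lambda(s)$ when each node $x_k$, $k\in K$, moves with velocity $V(x_k)$ and $s$ moves with velocity $V(s)$. It is linear in $V$. By translation invariance and homogeneity of the terms of $\Lambda$,
$$\delta_V=\sum_kp_k(s)(\nu_k-\sigma)\ge0\qquad\text{if }V(\xi)=\xi+\text{const}.\tag{2.3}$$
For $a\le t\le b$ define
$$V_t(\xi):=\frac{(\xi-a)(b-\xi)}{t-\xi}=\frac{(t-a)(b-t)}{t-\xi}+\xi+t-a-b,\tag{2.4}$$
where $V_a(\xi)=\xi-b$ and $V_b(\xi)=\xi-a$. Put $\mathbf v(t):=(V_t(x_1),\dots,V_t(x_n))$.

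**LEMMA 6.** *Let $t\in(a,b)$ be a critical point of $\Lambda$ which is not a node, or, in Case* (II)*, let $t\in\{a,b\}$. If $f_i(\mathbf x)>\beta$ and $t_i\ne t$, then $\nabla f_i(\mathbf x)\mathbf v(t)>0$.*

*Proof.* Let $s=t_i$. The field $V_t$ vanishes at the fixed nodes of Case (I), and either $\Lambda'(s)=0$ or $V_t(s)=0$. Hence $\nabla f_i(\mathbf x)\mathbf v(t)=\Lambda(s)\delta_{V_t}$.

If $t\in\{a,b\}$, this is positive by (2.3), since some $\nu_k>\sigma$ in Case (II). Let $a<t<b$. By (2.3) and (2.4), it suffices to prove that $\delta_V>0$ for $V(\xi)=1/(t-\xi)$.

Under this field the derivative of $\log|\xi-\xi'|$ is $V(\xi)V(\xi')$. Put
$$u:=V(s),\qquad Y:=\sum_k\nu_ku_k,\qquad z_k:=u_k-u=\frac{x_k-s}{(t-x_k)(t-s)}\ne0 .$$
Then the derivative of $\log T_k(s)$ is
$$uY-\sigma uu_k-u_k(Y-\nu_ku_k)=(\nu_k-\sigma)u_k^2+z_k(\sigma u_k-Y).$$
Since $t$ is critical, (2.1) gives
$$\sigma u_k-Y=\sigma\sum_jp_j(t)(z_k-z_j).$$
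Moreover, $p_k(s)=Cp_k(t)|z_k|^{-\sigma}$ with $C>0$ independent of $k$. Writing $\varphi(z):=z|z|^{-\sigma}$ and symmetrizing the double sum, we obtain
$$\delta_V=\sum_kp_k(s)(\nu_k-\sigma)u_k^2+\sigma C\sum_{j<k}p_j(t)p_k(t)\big(\varphi(z_k)-\varphi(z_j)\big)(z_k-z_j).\tag{2.5}$$
The function $\varphi$ is nondecreasing because $\sigma\le1$. So all terms in (2.5) are nonnegative.

If some $\nu_k>\sigma$, the first sum is positive. Otherwise $\sigma>0$ and we are in Case (I). By Lemma 5(b), some node $x_k$ lies between the two critical points $s$ and $t$, while $x_0$ does not. Then $z_kz_0<0$, and the second sum is positive. ∎

**LEMMA 7.** (a) *If $g(\mathbf x)>\beta$, then $\mathbf x\in X$ and $\max_i\nabla f_i(\mathbf x)\mathbf h>0$ for all $\mathbf h\ne0$.*

(b) *If $g(\mathbf x)\le\beta$, there exists $\mathbf h$ with $\mathbf x+\mathbf h\in S$ such that $\nabla f_i(\mathbf x)\mathbf h<0$ whenever $f_i(\mathbf x)>\beta$.*

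*Proof.* (a) By Lemma 5(c),
$$a\le t_1<x_1<t_2<\dots<x_n<t_{n+1}\le b.$$
Hence $\mathbf x\in X$, and all residues $\alpha_j$ in
$$\frac{\prod_{k=1}^n(\xi-x_k)}{\prod_{j=1}^{n+1}(\xi-t_j)}=\sum_{j=1}^{n+1}\frac{\alpha_j}{\xi-t_j}$$
are positive. Setting $\xi=x_1,\dots,x_n$ shows that $\sum_j\alpha_j\mathbf v(t_j)=0$.

Let $\mathbf h=\sum_j\lambda_j\alpha_j\mathbf v(t_j)$, where the $\lambda_j$ are not all equal, and let $\lambda_i$ be the smallest of them. By Lemma 6,
$$\nabla f_i(\mathbf x)\mathbf h=\sum_{j\ne i}(\lambda_j-\lambda_i)\,\alpha_j\nabla f_i(\mathbf x)\mathbf v(t_j)>0.$$
In particular, the kernel of the linear map $\lambda\mapsto\mathbf h$ from $\mathbb R^{n+1}$ to $\mathbb R^n$ consists exactly of the constant vectors. The map is therefore onto, and every $\mathbf h\ne0$ has the form just considered.

(b) Below, $\varepsilon>0$ is small. In Case (II), if $x_1=a$, take $\mathbf h=-\varepsilon\mathbf v(a)$. If $x_n=b$, take $\mathbf h=-\varepsilon\mathbf v(b)$. These choices keep $\mathbf x+\mathbf h$ in $S$, and Lemma 6 applies because no $t_i$ is a node. So we may assume that $\mathbf x\in X$.

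Choose $j$ with $f_j(\mathbf x)\le\beta$, and a maximum point $t$ of $\Lambda$ on $[x_{j-1},x_j]$. If $t$ is not a node, Lemma 6 shows that $\mathbf h=-\varepsilon\mathbf v(t)$ works.

If $t$ is a node, then both $x_{j-1}$ and $x_j$ are nodes, by the monotonicity noted in the proof of Lemma 5(c). By reflection we may assume that $t=x_j$. Lemma 5(d) gives $\nu_j=\sigma=1$ and $m_jA_j\ge B_j$.

Let $f_i(\mathbf x)>\beta$ and $s=t_i$, so that $s\notin[x_{j-1},x_j]$. Regard $x_j$ as a variable, even if $j=n+1$. Then
$$\frac{\partial\log T_j(s)}{\partial x_j}=-A_j,\qquad \frac{\partial\log T_k(s)}{\partial x_j}=\frac{s-x_k}{(x_j-s)(x_j-x_k)}\quad(k\ne j).$$
Let $\varepsilon_k$ be the sign of the last fraction. Since $\varepsilon_{j-1}=-1$,
$$\frac{\partial\Lambda(s)}{\partial x_j}=\frac{\Omega(s)}{|s-x_j|}\Big(-m_jA_j+\sum_{k\ne j}\frac{\varepsilon_km_k}{|x_j-x_k|}\Big)<0.$$
If $j\le n$, take $\mathbf h=\varepsilon\mathbf e_j$. If $j=n+1$, we are in Case (I), so $\Lambda'(s)=0$. Then (2.3) with $V(\xi)=\xi-a$ gives
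$$\sum_{k=1}^n(x_k-a)\frac{\partial\Lambda(s)}{\partial x_k}\ge-(b-a)\frac{\partial\Lambda(s)}{\partial x_{n+1}}>0,$$
and we take $\mathbf h=-\varepsilon(x_k-a)_{k=1}^n$. ∎

## 3. PROOFS OF THEOREMS

### 3.1. Proof of Theorem 1

(a), (b) If $F(\mathbf x)=0$, then $g(\mathbf x)=f(\mathbf x)\ge\mu>\beta$. By Lemma 1, $\mathbf x$ is a strict local minimum point. If $F(\mathbf x)\ne0$, then $\mathbf x$ is a descent point, by Lemma 1 or by hypothesis. Lemma 2 now gives both statements.

(c) The right inequality follows from (a). Suppose that $\mathbf x\ne\mathbf y$ and $g(\mathbf x)\ge\mu$. Let $\mathbf z$ maximize $g$ on the compact set $\{f\le f(\mathbf x)\}$. Lemma 1, applied at $\mathbf x$, gives $g(\mathbf z)>\mu$. Thus $\mathbf z$ is an intertwining point different from $\mathbf y$. Lemma 1, applied at $\mathbf z$, contradicts the choice of $\mathbf z$.

(d) If (1.3) holds, then two of the numbers $|f_i(\mathbf x)-\mu|$ are at least $\gamma\|\mathbf x-\mathbf y\|$. This gives (1.4).

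Conversely, assume (1.4). Choose an open intertwining neighborhood $U$ of $\mathbf y$ and constants $0<\kappa\le C$ such that, on $U$ and for all $i,k$,
$$|f_i(\mathbf x)-\mu|\le C\|\mathbf x-\mathbf y\|,\qquad\|F_k(\mathbf x)-F_k(\mathbf y)\|\ge\kappa\|\mathbf x-\mathbf y\|.$$
Each $F_j$ is one-to-one on $U$, because two points with the same image are comparable. By Theorem A, $F_j(U)$ is open.

Let $\mathbf x$ be close to $\mathbf y$ and put $\varepsilon=f(\mathbf x)-\mu$. For each $j$ there is $\mathbf x'\in U$ with $f_i(\mathbf x')=\mu+\varepsilon$ for all $i\ne j$. It satisfies $\|\mathbf x'-\mathbf y\|\le\varepsilon/\kappa$. We have $f_j(\mathbf x)\ge f_j(\mathbf x')$, since otherwise $\mathbf x\preceq\mathbf x'$ and $\mathbf x\ne\mathbf x'$. Hence
$$-C\varepsilon/\kappa\le f_j(\mathbf x)-\mu\le\varepsilon\qquad\text{for all }j,$$
and so $\kappa\|\mathbf x-\mathbf y\|\le C\varepsilon/\kappa$. This is the right inequality of (1.3) near $\mathbf y$, with $\gamma=\kappa^2/C$. The same local argument for the functions $-f_i$ gives the left inequality near $\mathbf y$.

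Outside a neighborhood of $\mathbf y$ we have $f\ge\mu+\eta$ for some $\eta>0$, by (a) and compactness. Since $S$ is bounded, it remains to show that
$$\sup\{g(\mathbf x):f(\mathbf x)\ge\mu+\eta\}<\mu.$$
By (c) there is $m\in[\beta,\mu)$ with $g\le m$ on the compact set $\{f=\mu+\eta\}$. Suppose that $f(\mathbf x)\ge\mu+\eta$ and $g(\mathbf x)>m$. Let $\mathbf z$ maximize $g$ on $\{\mu+\eta\le f\le f(\mathbf x)\}$. Then $g(\mathbf z)>m$, and hence $f(\mathbf z)>\mu+\eta$. Lemma 1 again contradicts the choice of $\mathbf z$. ∎

### 3.2. Proof of Theorem 2

On $X$, the boundary condition in (a) is equivalent to compactness of the sets $\{f\le r\}$.

(a) ⇒ (b). By Lemma 3, every point is an intertwining point. This property, and compactness of the sublevel sets, are preserved when constants are added. Apply Theorem 1 to $f_i+\rho_i$ with $\beta<\min_i\rho_i$.

(b) ⇒ (c). By Statement (b) of Theorem 1, the equation $F(\mathbf x)=(\rho_i-\rho_{i+1})_{i=1}^n$ always has exactly one solution. So $F$ is a bijection onto $\mathbb R^n$, and a homeomorphism by Theorem A. For $\rho_i=-f_i(\mathbf v)$, the unique minimum point is $\mathbf v$ and the minimum is $0$. Hence $\mathbf u\preceq\mathbf v$ forces $\mathbf u=\mathbf v$.

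(c) ⇒ (a). Two points with the same image under $F_k$ are comparable, hence equal. Since the $f_i$ are nonnegative, $\|F\|\le f$. Thus $\{f\le r\}$ is a closed subset of the compact set $\{\|F\|\le r\}$.

The last assertion is Theorem 1(d) for the functions $f_i-f_i(\mathbf w)$. ∎

### 3.3. Proof of Theorem 3

Let $\mu>\beta$. Lemmas 4, 5, and 7 verify the hypotheses of Theorem 1. This proves (a)–(c).

Let $g(\mathbf w)>\beta$, and put
$$\tilde f_i:=\frac{f_i-\beta}{f_i(\mathbf w)-\beta}.$$
The maximum of these functions has compact sublevel sets and is positive everywhere, so its infimum is positive. Also, $\tilde f_i>0$ exactly when $f_i>\beta$. The same lemmas therefore verify the hypotheses of Theorem 1 for the $\tilde f_i$, with the level $0$. The equioscillation point of the $\tilde f_i$ is $\mathbf w$, and their Jacobians at $\mathbf w$ are nonzero by Lemmas 7(a) and 4(a). Theorem 1(d) gives (1.5).

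Finally, in each of the three cases listed in the theorem, Lemma 5(d) shows that $\Lambda$ exceeds $\beta$ somewhere in $[a,b]$, for every $\mathbf x$. Since the infimum $\mu$ is attained, $\mu>\beta$. ∎

*Remark.* In Case (II) all $f_i$ stay bounded as $x_1\to a$ with the other nodes fixed, so (1.1) fails.

Next let $\sigma=\nu_j=1<\nu_{j-1}$, and let $h=x_j-x_{j-1}\to0$ while the other gaps stay bounded below. Then $m_jA_j$ has order $h^{-\nu_{j-1}-1}$, whereas $B_j=O(h^{-2})$. By (2.2) and Lemma 5(b), $\Lambda$ is increasing on $[x_{j-1},x_j]$ for small $h$. Thus $f_j=c_j$ on an open set, and (1.2) fails there.

### 3.4. Proof of Theorem 4

By Theorem 3, $g(\mathbf x)\le\mu_n\le f(\mathbf x)$ for every system of nodes. We use one system for each bound. Let $n$ be large, and put
$$L:=\log n,\qquad M:=L-\tfrac12\log L,\qquad\eta:=\sqrt L/n.$$
All constants below are absolute.

*The nodes.* Let $q\in\{1,2\}$ and $R(t):=(1+Lt^2)^q$. Choose $r\in(0,1)$ with $4r=L(1-r)^2$, so that
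$$|1+re^{-2i\theta}|^2=(1-r)^2(1+L\cos^2\theta).$$
Consider the Bernstein–Szegő type polynomial of degree $n$ (cf. [17, Section 2.6])
$$\omega(\cos\theta):=(1-r)^{-q}\operatorname{Re}\big[e^{in\theta}(1+re^{-2i\theta})^q\big]=\sqrt{R(\cos\theta)}\,\cos\Phi(\theta),$$
where $\Phi(\theta):=n\theta+q\arg(1+re^{-2i\theta})$. We have $\Phi(0)=0$, $\Phi(\pi)=n\pi$, and $\Phi'=n(1+O(\eta))$.

As nodes take the zeros of $\omega$, now numbered in decreasing order: $x_k=\cos\theta_k$, where $\Phi(\theta_k)=(k-\frac12)\pi$. Then $\omega'(x_k)^2=R(x_k)\Phi'(\theta_k)^2/\sin^2\theta_k$. So, for $t=\cos\theta$ not a node,
$$\pi n\Lambda(t)=\cos^2\Phi(\theta)\sum_{k=1}^nQ_k,\qquad Q_k=\frac\pi n(1+O(\eta))\frac{R(t)}{R(x_k)}\,\frac{\sin^2\theta_k}{|t-x_k|}.\tag{3.1}$$
Uniformly for distinct $\theta,\phi\in[0,\pi]$,
$$\frac{\sin^2\phi}{|\cos\theta-\cos\phi|}=\frac{\sin\phi}2\Big|\cot\frac{\phi-\theta}2+\cot\frac{\phi+\theta}2\Big|=\frac{\sin\theta}{|\phi-\theta|}+O(1),\tag{3.2}$$
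because $\sin\phi\le2\sin\frac{\phi+\theta}2$.

Put $\tau:=\sqrt L\,|t|$ and $d:=(1+\tau)/\sqrt L\le2$. Then
$$\log(nd)=M+\log(1+\tau)\in[L/2,\,2L].$$
Split (3.1) as $\pi n\Lambda(t)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ contains the indices with $|\theta_k-\theta|\le d/2$.

*The sum $\Sigma_1$.* It has $O(nd)$ terms. Since $(\log R)'(x)=O(1/(|x|+L^{-1/2}))$, these terms satisfy $R(t)/R(x_k)=1+O(|\theta_k-\theta|/d)$. By (3.2),
$$Q_k=(1+O(\eta))\frac{\sin\theta}{|k-\frac12-\Phi(\theta)/\pi|}+O\Big(\frac1{nd}\Big).$$
Each denominator $|k-\frac12-\Phi(\theta)/\pi|$ is at most $nd$ and at least $\pi^{-1}\cos^2\Phi(\theta)$. Summing, and using $\sin\theta\le1-t^2/2$, we get
$$\Sigma_1\le2\sin\theta\log(nd)+O(1)\le2M+2\log(1+\tau)-\tau^2/2+O(1).\tag{3.3}$$

Suppose that $\Phi(\theta)\in\pi\mathbb Z$ and $|t|\le\frac12$. Then $[\theta-d/2,\theta+d/2]\subset[0,\pi]$, and $\Sigma_1$ contains every integer $k$ with $|k-\frac12-\Phi(\theta)/\pi|\le nd/7$. Using $\sin\theta\ge1-t^2$, we get
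$$\Sigma_1\ge2\sin\theta\log(nd)-O(1)\ge2M-4\tau^2-O(1).\tag{3.4}$$

*The upper bound.* Take $q=1$. The spacing of the $\theta_k$ and the inequality $|x_k|\ge\frac2\pi|\theta_k-\frac\pi2|$ give $\sum_k1/R(x_k)=O(n/\sqrt L)$. By (3.1) and (3.2),
$$\Sigma_2\le\frac{CR(t)}{nd}\sum_k\frac1{R(x_k)}=O(1+\tau).$$
The term $-\tau^2/2$ in (3.3) absorbs this and $2\log(1+\tau)$. Hence $\pi nf(\mathbf x)\le2M+O(1)$.

*The lower bound.* Take $q=2$. Consider the $n+1$ points $t=\cos\theta$ with $\Phi(\theta)\in\pi\mathbb Z$. There is one in each of the intervals into which the nodes divide $[-1,1]$.

At least $cn/\sqrt L$ nodes satisfy $|x_k|\le L^{-1/2}$, where $c>0$. For them $R(x_k)\le4$, $\sin^2\theta_k\ge\frac12$, and $|t-x_k|\le d$. If $\tau\ge4$, they belong to $\Sigma_2$, because $|\theta_k-\theta|\ge(\tau-1)/\sqrt L>d/2$. Since $R(t)\ge\tau^4$, we obtain, with some $c'>0$,
$$\Sigma_2\ge c'\tau^3\qquad(\tau\ge4).$$
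For $|t|\le\frac12$, this and (3.4) give $\pi n\Lambda(t)\ge2M-O(1)$. For $|t|>\frac12$ we have $\Sigma_2\ge c'L^{3/2}/8\ge2M$. Hence $\pi ng(\mathbf x)\ge2M-O(1)$.

The two bounds give $\pi n\mu_n=2M+O(1)$. ∎

## REFERENCES

1. S. Bernstein, Sur la limitation des valeurs d'un polynôme $P_n(x)$ de degré $n$ sur tout un segment par ses valeurs en $n+1$ points du segment, *Izv. Akad. Nauk SSSR* **7** (1931), 1025–1050.
2. C. de Boor and A. Pinkus, Proof of the conjectures of Bernstein and Erdős concerning the optimal nodes for polynomial interpolation, *J. Approx. Theory* **24** (1978), 289–303.
3. P. Erdős, Some remarks on polynomials, *Bull. Amer. Math. Soc.* **53** (1947), 1169–1176.
4. P. Erdős, Problems and results on the theory of interpolation, II, *Acta Math. Acad. Sci. Hungar.* **12** (1961), 235–244.
5. P. Erdős and P. Turán, An extremal problem in the theory of interpolation, *Acta Math. Acad. Sci. Hungar.* **12** (1961), 221–234.
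6. B. Farkas, B. Nagy, and Sz. Gy. Révész, A minimax problem for sums of translates on the torus, arXiv:1512.09169.
7. B. Farkas, B. Nagy, and Sz. Gy. Révész, A homeomorphism theorem for sums of translates, arXiv:2112.11029.
8. B. Farkas, B. Nagy, and Sz. Gy. Révész, On the weighted Bojanov–Chebyshev problem and the sum of translates method of Fenton, *Sb. Math.* **214** (2023), 1163–1190.
9. A. Hatcher, "Algebraic Topology," Cambridge Univ. Press, Cambridge, 2002.
10. A. Ioffe and E. Schwartzman, Metric critical point theory 1. Morse regularity and homotopic stability of a minimum, *J. Math. Pures Appl.* **75** (1996), 125–153.
11. G. Katriel, Mountain pass theorems and global homeomorphism theorems, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **11** (1994), 189–209.
12. T. A. Kilgore, A characterization of the Lagrange interpolating projection with minimal Tchebycheff norm, *J. Approx. Theory* **24** (1978), 273–288.
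13. B. Nagy, Sz. Gy. Révész, and P. Szokol, Conjectures of Bernstein and Erdős for weighted Lagrange interpolation with Hermite weight, arXiv:2611.00809.
14. Sz. Gy. Révész and P. Szokol, Conjectures of Bernstein and Erdős for weighted Lagrange interpolation on the halfline with exponential weights, arXiv:2606.31677.
15. Y. G. Shi, Optimal Lebesgue function type sum, *Acta Math. Hungar.* **77** (1997), 287–300.
16. Y. G. Shi, A minimax problem admitting the equioscillation characterization of Bernstein and Erdős, *J. Approx. Theory* **92** (1998), 463–471.
17. G. Szegő, "Orthogonal Polynomials," 4th ed., Amer. Math. Soc., Providence, RI, 1975.
18. P. Szokol, On some examples and counterexamples about weighted Lagrange interpolation with exponential and Hermite weights, arXiv:2508.18029.
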